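# A Short Proof of the Convergence of Optimistic Policy Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Tsitsiklis (2002) that synchronous optimistic policy iteration with Monte Carlo evaluation converges in every finite discounted Markov decision problem. The assumptions are unchanged. The proof uses no stochastic approximation theorem and no comparison process. Once two martingales have converged, an elementary lemma on averages shows that the limiting error $\rho$ satisfies $\rho\le\alpha\rho$, where $\alpha$ is the discount factor. The same argument handles TD(λ) and Q-values.

**Keywords:** Markov Decision Problem, Optimistic Policy Iteration, Monte Carlo Exploring Starts, Temporal Differences.

## 1. Introduction

The subject of this paper is a basic method of reinforcement learning: simulate the policy that is greedy for the current cost estimates, move the estimates toward the observed costs, and repeat. The method is hard to analyze because the expected costs jump whenever the greedy policy changes, so that the mean update is not a contraction. Sutton (1999) posed its convergence as an open question. Tsitsiklis (2002) proved convergence for discounted problems in which all estimates are updated at the same rate.

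The simplest earlier proof that we know is the original one. It first shows that the Bellman residual is asymptotically nonpositive. It then bounds the iterates, from a random time onward, by a noisy value iteration for a perturbed Bellman operator. That process is analyzed with the convergence theorem for stochastic iterations of maximum norm contractions (Bertsekas & Tsitsiklis, 1996, Prop. 4.4). Because the random time depends on the future, a countable family of such processes is actually needed (Tsitsiklis, 2020).

Later work has aimed at greater generality. The residual method has been extended to stochastic shortest paths (Chen, 2018; Liu, 2021), to lookahead policies (Winnicki & Srikant, 2022), and to nearly uniform sampling (Chen, 2026). Delattre and Fournier (2025) allow general update rates, but need a discount factor below $1/2$. Oliviers and Vinnicombe (2026) require equal rates only among the actions at each state. Their proof combines policy improvement in the mean dynamics with a probabilistic lock-in argument.

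Here we keep one idea of Tsitsiklis, his inequality for the residual, and rederive it in two lines. We then show that the comparison processes, the perturbed operator, and the theorem on stochastic contractions can all be dropped. It suffices to take upper limits in one identity, Eq. (7) below. Section 3 contains the whole proof of the main theorem. Sections 4 and 5 treat TD(λ) and Q-values, so that our Propositions 1, 3, and 5 contain the propositions with the same numbers in the original paper.

## 2. Preliminaries

The problem has states $1,\dots,n$, a finite action set, transition probabilities $p_{ij}(u)$, one-stage costs $g(i,u)$, and a discount factor $\alpha\in(0,1)$. A policy $\mu$ assigns an action to each state. We write $P_\mu$ for its transition matrix, $g_\mu$ for its vector of one-stage costs, and $J^\mu=\sum_{k\ge0}(\alpha P_\mu)^kg_\mu$ for its cost-to-go. Minima and inequalities of vectors are componentwise, and $\|\cdot\|$ is the maximum norm. Let

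$$T_\mu J=g_\mu+\alpha P_\mu J,\qquad TJ=\min_\mu T_\mu J,\qquad J^*=\min_\mu J^\mu .$$

A policy $\mu$ is *greedy* for $J$ if $T_\mu J=TJ$. From dynamic programming we need only the textbook facts (Bertsekas & Tsitsiklis, 1996, Chapter 2)

$$T_\mu J^\mu=J^\mu,\qquad TJ^*=J^*,\qquad \|TJ-TJ'\|\le\alpha\|J-J'\|. \tag{1}$$

Throughout, the stepsizes $\gamma_t\ge0$ are deterministic, with

$$\sum_t\gamma_t=\infty,\qquad \sum_t\gamma_t^2<\infty .$$

In particular, $\gamma_t\le1$ for all large $t$.

Let $\mathcal F_t$ be the information available when the policy for iteration $t$ has been chosen but not yet simulated. We call random vectors $w_t$ a *noise sequence* if $w_t$ is $\mathcal F_{t+1}$-measurable, $E[w_t\mid\mathcal F_t]=0$, and $E[\|w_t\|^2\mid\mathcal F_t]\le A$ for some constant $A$. In each component, the partial sums of $\sum_t\gamma_tw_t$ then form a martingale with second moments at most $A\sum_t\gamma_t^2$. A martingale with bounded second moments converges almost surely (Williams, 1991, Section 12.1). Hence, for every noise sequence,

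$$\sum_t\gamma_tw_t\ \text{ converges with probability 1.} \tag{2}$$

Finally, for a sequence of vectors $x_t$, define the number

$$L(x_t)=\limsup_{t\to\infty}\,\max_i x_t(i)=\max_i\,\limsup_{t\to\infty}x_t(i).$$

On bounded sequences, $L$ is finite and monotone, and

$$L(x_t+cP_ty_t)\le L(x_t)+cL(y_t) \tag{3}$$

for any $c\ge0$ and any stochastic matrices $P_t$. This holds because each component of $P_ty_t$ is at most $\max_iy_t(i)$.

## 3. Optimistic Policy Iteration with Monte Carlo Evaluation

The algorithm starts from an arbitrary vector $J_0$. At iteration $t$ it picks a policy $\mu_t$ that is greedy for $J_t$, with ties broken in any way. It simulates one trajectory of $\mu_t$ from each state and observes the vector $J^{\mu_t}+w_t$ of their discounted costs. It then sets

$$J_{t+1}=(1-\gamma_t)J_t+\gamma_t(J^{\mu_t}+w_t). \tag{4}$$

The observed costs are unbiased and bounded, so $w_t$ is a noise sequence. Nothing else about $w_t$ will be used.

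**Proposition 1** *For any noise sequence $w_t$, the iterates (4) satisfy $J_t\to J^*$ with probability 1.*

**Proof** We begin with a deterministic fact: in the limit, a running average cannot exceed the terms being averaged.

**Lemma 2** *Suppose that the vectors $x_t,y_t,\xi_t$ satisfy*

$$x_{t+1}\le(1-\gamma_t)x_t+\gamma_t(y_t+\xi_t),$$

*and that $\sum_t\gamma_t\xi_t$ converges. Then $L(x_t)\le L(y_t)$.*

**Proof** It is enough to treat one component. The tails $R_t=\sum_{s\ge t}\gamma_s\xi_s$ tend to zero, and adding $R_{t+1}$ to both sides gives

$$x_{t+1}+R_{t+1}\le(1-\gamma_t)(x_t+R_t)+\gamma_t(y_t+R_t).$$

Take any real $c>\limsup_t y_t$. From some time $s$ onward we have $y_t+R_t\le c$ and $\gamma_t\le1$, so $z_t=x_t+R_t-c$ satisfies $z_{t+1}\le(1-\gamma_t)z_t$. Thus $z_t\le z_s\prod_{k=s}^{t-1}(1-\gamma_k)$. The product tends to zero because $\sum_k\gamma_k=\infty$, and therefore $\limsup_t x_t\le c$. ∎

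Write $P_t=P_{\mu_t}$ and $v_t=\alpha P_tw_t-w_t$. Since $P_t$ is $\mathcal F_t$-measurable and $\|v_t\|\le2\|w_t\|$, the $v_t$ also form a noise sequence. By (2), we may fix a sample path on which $\sum_t\gamma_tw_t$ and $\sum_t\gamma_tv_t$ converge. The rest of the proof is deterministic.

Subtract $J^*$ from (4), and apply Lemma 2 to the resulting recursion and to its negative. Since $J^{\mu_t}\ge J^*$, we get

$$\rho:=\limsup_{t\to\infty}\|J_t-J^*\|\le L(J^{\mu_t}-J^*). \tag{5}$$

There are finitely many policies, so $\rho$ is finite. Hence the sequences

$$r_t=TJ_t-J_t,\qquad d_t=J^{\mu_t}-J_t$$

are bounded.

The affine map $T_{\mu_t}$ sends $J_t$ to $TJ_t$ and fixes $J^{\mu_t}$. Applying it to (4) gives

$$TJ_{t+1}\le T_{\mu_t}J_{t+1}=(1-\gamma_t)TJ_t+\gamma_t(J^{\mu_t}+\alpha P_tw_t).$$

Subtracting (4) leaves

$$r_{t+1}\le(1-\gamma_t)r_t+\gamma_tv_t, \tag{6}$$

so $L(r_t)\le0$ by Lemma 2.

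Now use twice the identity

$$J^{\mu_t}=T_{\mu_t}(J_t+d_t)=TJ_t+\alpha P_td_t. \tag{7}$$

Subtracting $J_t$ and applying (3) gives $L(d_t)\le L(r_t)+\alpha L(d_t)$, so $L(d_t)\le0$. Subtracting $J^*=TJ^*$ instead, and using (5), gives

$$\rho\le L(J^{\mu_t}-J^*)\le L(TJ_t-TJ^*)+\alpha L(d_t)\le\alpha\rho. \tag{8}$$

Therefore $\rho=0$. ∎

Eq. (8) also shows that $J^{\mu_t}\to J^*$. As the number of policies is finite, $\mu_t$ is optimal for all large $t$.

Inequality (6) is due to Tsitsiklis (2002, Eq. 2), as is the idea of bounding $J^{\mu_t}$ through the residual. Our Lemma 2 is a one-sided form of the classical lemmas of Toeplitz and Kronecker. Removing the noise and then arguing along a path is also standard (Tsitsiklis, 1994; Delattre & Fournier, 2025), and so is the use of upper limits in error bounds for approximate policy iteration (Bertsekas & Tsitsiklis, 1996, Section 6.2).

The saving comes from the order of the steps. We use the contraction property only in (8), after passing to the limit, so no nonlinear stochastic iteration has to be analyzed. It is also harmless that the time $s$ in Lemma 2 depends on the future, since no probabilistic result is invoked once the path is fixed.

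The proof also covers two variants, described by Tsitsiklis, in which only one state is updated per iteration. The state is drawn independently of the past, with fixed probabilities $\sigma(i)>0$. Write its stepsize as $\gamma_t\theta_t(i)/\sigma(i)$.

(a) If $\sigma$ is uniform and the stepsize is a deterministic $\eta_t$ satisfying the conditions of Section 2, take $\gamma_t=\eta_t/n$ and $\theta_t(i)=1$.

(b) If $\sigma$ is arbitrary and the stepsize is $1/(N_t(i)+1)$, where $N_t(i)$ counts the earlier selections of $i$, take $\gamma_t=1/(t+1)$. Then $\theta_t(i)\to1$ by the strong law of large numbers.

Let $\chi_t(i)$ indicate that $i$ is selected, and let $C_t$ be the observed cost. In both cases,

$$J_{t+1}(i)=J_t(i)+\gamma_t\theta_t(i)\big(d_t(i)+w_t(i)\big),\qquad w_t(i)=\frac{\chi_t(i)}{\sigma(i)}\big(C_t-J_t(i)\big)-d_t(i).$$

After a fixed number of iterations, every update is a convex combination of the old estimate and a bounded cost. Thus $J_t$ is bounded by a constant and $w_t$ is a noise sequence. The recursion is therefore (4) with an extra term $\gamma_t\epsilon_t$, where $\epsilon_t\to0$. In each application of Lemma 2 this adds a vanishing term to $y_t$, which does not change $L(y_t)$. So both variants converge to $J^*$ with probability 1.

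## 4. Optimistic Policy Iteration with TD(λ) Evaluation

Fix $\lambda\in[0,1]$ and an initial vector $J_0$. For each state $i$, simulate a trajectory $i=i_0,i_1,\dots$ of the greedy policy $\mu_t$, with one-stage costs $g_k=g(i_k,\mu_t(i_k))$. Adding the weighted temporal differences to $J_t(i)$ gives

$$\begin{aligned}
C_t(i)&=J_t(i)+\sum_{k\ge0}(\alpha\lambda)^k\big(g_k+\alpha J_t(i_{k+1})-J_t(i_k)\big)\\
&=\sum_{k\ge0}(\alpha\lambda)^k\big(g_k+\alpha(1-\lambda)J_t(i_{k+1})\big).
\end{aligned} \tag{9}$$

The update is

$$J_{t+1}=(1-\gamma_t)J_t+\gamma_tC_t. \tag{10}$$

The original analysis of this method requires an additional stochastic boundedness theorem and a stopping argument. Both can be avoided by bounding (9) directly.

**Proposition 3** *For every $\lambda\in[0,1]$, the iterates (10) satisfy $J_t\to J^*$ with probability 1.*

**Proof** We first bound the iterates.

**Lemma 4** *The vectors $J_t$ and $C_t$ are bounded by a deterministic constant.*

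**Proof** Let $K_t$ be the larger of $\|J_t\|$ and $\max_{i,u}|g(i,u)|/(1-\alpha)$. By (9),

$$\|C_t\|\le\frac{(1-\alpha)K_t+\alpha(1-\lambda)K_t}{1-\alpha\lambda}=K_t.$$

Hence $K_{t+1}\le K_t$ when $\gamma_t\le1$, and $K_{t+1}\le2\gamma_tK_t$ at the finitely many other times. ∎

Let $G_t=E[C_t\mid\mathcal F_t]$. By Lemma 4, $w_t=C_t-G_t$ is a noise sequence. Define $P_t,v_t,r_t,\rho$ and fix a sample path as in Section 3, but now let $d_t=G_t-J_t$.

Taking expectations in (9) gives $G_t=\sum_{k\ge0}(\alpha\lambda P_t)^k\big(g_{\mu_t}+\alpha(1-\lambda)P_tJ_t\big)$. Therefore

$$G_t=g_{\mu_t}+\alpha(1-\lambda)P_tJ_t+\alpha\lambda P_tG_t=TJ_t+\alpha\lambda P_td_t. \tag{11}$$

This is the fixed point equation of λ-policy iteration (Bertsekas & Ioffe, 1996), and it takes the place of (7).

By (11), $T_{\mu_t}G_t=TJ_t+\alpha P_td_t=G_t+\alpha(1-\lambda)P_td_t$. Applying $T_{\mu_t}$ to (10) and subtracting (10), as before, we find

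$$r_{t+1}\le(1-\gamma_t)r_t+\gamma_t\big(\alpha(1-\lambda)P_td_t+v_t\big).$$

Lemma 2 gives $L(r_t)\le\alpha(1-\lambda)L(d_t)$. Subtracting $J_t$ from (11) then gives $L(d_t)\le L(r_t)+\alpha\lambda L(d_t)\le\alpha L(d_t)$, so $L(d_t)\le0$. By Lemma 2 and (11) again,

$$L(J_t-J^*)\le L(G_t-J^*)\le L(TJ_t-TJ^*)+\alpha\lambda L(d_t)\le\alpha\rho.$$

The lower bound needs one more step, since $G_t\ge J^*$ may fail. From $J^*\le g_{\mu_t}+\alpha P_tJ^*$ and (11),

$$J^*-G_t\le\alpha(1-\lambda)P_t(J^*-J_t)+\alpha\lambda P_t(J^*-G_t).$$

Let $b=L(J^*-G_t)$. Lemma 2 gives $L(J^*-J_t)\le b$, so the last display yields $b\le\alpha b$. Thus $L(J^*-J_t)\le b\le0$. The two bounds together give $\rho\le\alpha\rho$, and so $\rho=0$. ∎

## 5. The Model-Free Algorithm

When the transition probabilities are unknown, one estimates a cost for each state-action pair. Write $(\Pi J)(i,u)=\sum_jp_{ij}(u)J(j)$, and let

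$$Q^\mu=g+\alpha\Pi J^\mu,\qquad Q^*=g+\alpha\Pi J^*=\min_\mu Q^\mu .$$

At iteration $t$, the action $\mu_t(i)$ is any minimizer of $Q_t(i,\cdot)$. One trajectory is simulated from each pair $(i,u)$, using $\mu_t$ after the first action. The update is

$$Q_{t+1}=(1-\gamma_t)Q_t+\gamma_t(Q^{\mu_t}+w_t), \tag{12}$$

where $w_t$ is a noise sequence.

**Proposition 5** *The iterates (12) satisfy $Q_t\to Q^*$ with probability 1.*

**Proof** Define a stochastic matrix $\tilde P_\mu$ on the state-action pairs by $(\tilde P_\mu Q)(i,u)=\sum_jp_{ij}(u)Q(j,\mu(j))$, and let

$$F_\mu Q=g+\alpha\tilde P_\mu Q,\qquad FQ=\min_\mu F_\mu Q.$$

The choice of $\mu_t$ gives $F_{\mu_t}Q_t=FQ_t$. Since $Q^\mu(j,\mu(j))=J^\mu(j)$ and $\min_uQ^*(j,u)=J^*(j)$, we have $F_\mu Q^\mu=Q^\mu$ and $FQ^*=Q^*$. As a minimum of $\alpha$-contractions in the maximum norm, $F$ is also one. Thus (1) holds for these operators, and the proof of Proposition 1 applies word for word. ∎

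The same substitution gives the Q-value versions of Proposition 3 and of variants (a) and (b).

Lemma 2 also reaches beyond the original theorem. Suppose that a single pair $(i,u)$ is drawn at each iteration, independently of the past, with a probability $q_i>0$ that depends on the state but not on the action. Its Q-value is updated with stepsize $\gamma_t$. Absorbing the random selection into the noise, as in Section 3, we obtain

$$Q_{t+1}(i,u)=(1-\gamma_tq_i)Q_t(i,u)+\gamma_tq_i\big(Q^{\mu_t}(i,u)+w_t(i,u)\big). \tag{13}$$

Convergence under such sampling was first proved by Oliviers and Vinnicombe (2026). Their setting allows the probabilities to vary with time and assumes randomized tie-breaking. For fixed probabilities there is a short proof, valid for any tie-breaking rule.

**Proposition 6** *For any constants $q_i\in(0,1]$ and any noise sequence $w_t$, the iterates (13) satisfy $Q_t\to Q^*$ with probability 1.*

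**Proof** The variables $\xi_t(i,u)=w_t(i,u)-w_t(i,\mu_t(i))$ form a noise sequence. Fix a path on which $\sum_t\gamma_tw_t$ and $\sum_t\gamma_t\xi_t$ converge. Lemma 2 applies to each component with the stepsizes $\gamma_tq_i$, so the analogue of (5) holds. The analogue of (7) holds as well. To conclude as in (8), it remains to show that $L(Q^{\mu_t}-Q_t)\le0$.

Average the true policy costs at the common rate $\gamma_t$, by setting $M_0=0$ and

$$d_t=J^{\mu_t}-M_t,\qquad M_{t+1}=M_t+\gamma_td_t,\qquad \bar Q_t=g+\alpha\Pi M_t .$$

These sequences are bounded, and $\bar Q_{t+1}=(1-\gamma_t)\bar Q_t+\gamma_tQ^{\mu_t}$.

Consider the gaps $D_t(i,u)=\big(Q_t(i,u)-\min_{u'}Q_t(i,u')\big)/q_i$. Bounding the minimum at time $t+1$ by the value at $\mu_t(i)$ gives

$$D_{t+1}(i,u)\ge(1-\gamma_tq_i)D_t(i,u)+\gamma_t\big(Q^{\mu_t}(i,u)-J^{\mu_t}(i)+\xi_t(i,u)\big).$$

Since $D_t\ge0$, we may replace $1-\gamma_tq_i$ by $1-\gamma_t$, which removes the unequal rates. Hence $x_t(i,u)=\bar Q_t(i,u)-M_t(i)-D_t(i,u)$ satisfies $x_{t+1}\le(1-\gamma_t)x_t-\gamma_t\xi_t$, and Lemma 2 gives $L(x_t)\le0$.

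The gap vanishes at $u=\mu_t(i)$, so $L(T_{\mu_t}M_t-M_t)\le0$. Since $d_t=(T_{\mu_t}M_t-M_t)+\alpha P_{\mu_t}d_t$, it follows from (3) that $L(d_t)\le0$.

Finally, let $z_t=\bar Q_t-Q_t$, so that $Q^{\mu_t}-Q_t=z_t+\alpha\Pi d_t$. In component $(i,u)$,

$$z_{t+1}=(1-\gamma_tq_i)z_t+\gamma_tq_i\big((q_i^{-1}-1)\alpha\Pi d_t-w_t\big).$$

As $q_i^{-1}-1\ge0$ and $L(\Pi d_t)\le0$, Lemma 2 gives $L(z_t)\le0$. Therefore $L(Q^{\mu_t}-Q_t)\le0$. ∎

## 6. Discussion and Conclusions

The main theorem follows from the convergence of two martingales, one lemma on averages, and the facts (1). Its proof uses only the conditional mean and variance of the observed costs. It therefore covers random one-stage costs of bounded variance, and unbiased estimates of bounded variance obtained from randomly terminated trajectories.

The proof of Proposition 1 also gives the undiscounted theorem of Chen (2018) and Liu (2021), in which every policy terminates with probability 1. Restrict all vectors and matrices to the nonterminal states, and let $h(i)$ be the largest expected time to termination from $i$. Then $(P_\mu h)(i)\le h(i)-1$, so $P_\mu h\le\beta h$ for all $\mu$ and some $\beta<1$. Termination times thus have geometric tails, and $w_t$ is still a noise sequence. Use the norm $\max_i|x(i)|/h(i)$, in which $T$ is a $\beta$-contraction, and redefine $L(x_t)$ as $\limsup_t\max_i\max\{0,x_t(i)/h(i)\}$. The last two steps of the proof become $L(d_t)\le\beta L(d_t)$ and $\rho\le\beta\rho$.

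Some restriction on the update rates is unavoidable. In the proof of Proposition 1, the common stepsize is needed only for (6). Proposition 6 shows that, for Q-values, the gaps between actions can replace the residual at that step. For state values, Chen (2026) gives an example with fixed nonuniform selection probabilities in which convergence fails with positive probability.

## References

[1] Bertsekas, D. P., & Ioffe, S. Temporal Differences-Based Policy Iteration and Applications in Neuro-Dynamic Programming. Report LIDS-P-2349, MIT, 1996.

[2] Bertsekas, D. P., & Tsitsiklis, J. N. *Neuro-Dynamic Programming.* Athena Scientific, 1996.

[3] Chen, Y. On the Convergence of Optimistic Policy Iteration for Stochastic Shortest Path Problem. arXiv:1808.08763, 2018.

[4] Chen, Y. Scalar-Stepsize Nonuniform Monte Carlo Optimistic Policy Iteration. arXiv:2606.15978, 2026.

[5] Delattre, S., & Fournier, N. Markov Decision Processes: On the Convergence of the Monte-Carlo First Visit Algorithm. arXiv:2501.08800, 2025.

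[6] Liu, J. On the Convergence of Reinforcement Learning with Monte Carlo Exploring Starts. *Automatica*, 129:109693, 2021.

[7] Oliviers, O., & Vinnicombe, G. Convergence of Monte Carlo Optimistic Policy Iteration: Beyond Uniform State-Action Updates. arXiv:2606.10580, 2026.

[8] Sutton, R. S. Open Theoretical Questions in Reinforcement Learning. In *Proceedings of EuroCOLT'99*, pages 11–17, 1999.

[9] Tsitsiklis, J. N. Asynchronous Stochastic Approximation and Q-Learning. *Machine Learning*, 16:185–202, 1994.

[10] Tsitsiklis, J. N. On the Convergence of Optimistic Policy Iteration. *Journal of Machine Learning Research*, 3:59–72, 2002.

[11] Tsitsiklis, J. N. Errata to [10], October 9, 2020. `https://www.mit.edu/~jnt/Papers/J089-02-jnt-optimistic-correction.pdf`

[12] Williams, D. *Probability with Martingales.* Cambridge University Press, 1991.

[13] Winnicki, A., & Srikant, R. Reinforcement Learning with Unbiased Policy Evaluation and Linear Function Approximation. arXiv:2210.07338, 2022.
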